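\documentclass{article}
\usepackage{amsmath,amssymb,tikz}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{assm}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\hb}{\widehat{\beta}}

\begin{document}

\title{On identifiability and sign recovery by thresholded LASSO and
thresholded BPDN: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear model $Y=X\beta+\varepsilon$, a theorem of Tardivel and Bogdan
states that thresholding LASSO or Basis Pursuit DeNoising (BPDN) reveals the
sign of a strong signal $\beta$ exactly when $\beta$ is identifiable for the
$\ell_1$ norm. We prove this theorem in less than a page, with one argument for
both implications and both estimators. By the triangle inequality, the
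identifiable vectors form a union of closed faces of orthants. This gives the
necessary condition. It also shows that differences of identifiable vectors
form a closed cone. This cone meets $\ker(X)$ only at the origin and contains
the estimation error, which gives the sufficient condition. The proof uses no
kernel characterization of identifiability, no duality and no limits of
estimators. It does not need the original assumption that the non-zero
coefficients have comparable sizes.
\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
Y=X\beta+\varepsilon ,
\end{equation}
with a known matrix $X=(X_1|\dots|X_p)\in\R^{n\times p}$, $n\le p$, an unknown
$\beta\in\R^p$ and a noise $\varepsilon\in\R^n$. The target of inference is
$S(\beta)\in\{-1,0,1\}^p$, the vector of the signs of $\beta_1,\dots,\beta_p$.

\subsection{LASSO, BPDN and identifiable vectors}

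We study the two classical $\ell_1$ estimators \cite{CD,Tib}:
\begin{align}
\hb^{\rm L}&:=\underset{b\in\R^p}{\rm argmin}\ \tfrac12\|Y-Xb\|_2^2+\lambda\|b\|_1,
&&\lambda>0,\label{lasso}\\
\hb^{\rm BPDN}&:=\underset{b\in\R^p}{\rm argmin}\ \|b\|_1
\ \text{ subject to }\ \|Y-Xb\|_2^2\le R, &&R\ge0.\label{bpdn}
\end{align}
Basis Pursuit (BP) is the case $R=0$ of (\ref{bpdn}). A vector is called
\emph{identifiable} when it belongs to
$$
\I:=\{b\in\R^p \mid \|b+h\|_1>\|b\|_1\text{ for all }h\in\ker(X)\setminus\{0\}\}.
$$
Observe that \emph{$X$ is injective on $\I$}: if two distinct identifiable
vectors had the same image, each would have a smaller norm than the other.

\subsection{Known approaches to sign recovery by thresholding}

Without thresholding, LASSO needs the restrictive irrepresentability condition
to find $S(\beta)$ reliably \cite{Wai}. Tardivel and Bogdan
\cite[Theorem 1]{TB} proved that, after thresholding, the right condition is
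identifiability. For necessity they use a characterization of $\I$ by
inequalities on $\ker(X)$, taken from \cite{DDFG}. For sufficiency they examine
the limit points of $(\hb-\beta)/\|\beta\|_1$ as the signal grows, once for
LASSO and once for BPDN. This gives an error $o(\|\beta\|_1)$, so the non-zero
coefficients must be assumed to grow at the same rate. The theorem was extended
to Justice Pursuit, under a similar assumption, by Descloux et al.\
\cite{DBJSS}, and to polyhedral penalties by Graczyk et al.\ \cite{GSST}.

The sufficient condition can also be reached by adapting known error bounds
for $\ell_1$ minimization. These come from dual certificates \cite{GHS,ZYY},
from descent cones and sharp minima \cite{CRPW,FNT}, or from the Lipschitz
continuity of the solution, established by Dossal \cite{Dos} for BP and by
Meng, Wu and Yang \cite{MWY} for BP and LASSO together. Table \ref{routes}
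lists the tools involved, and Section \ref{compare} gives a closer comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
Main tools & Outcome & Articles\\ \hline
Kernel characterization, a limit lemma for each estimator & both conditions & \cite{TB}\\
Strict dual certificate, Bregman distance & error bound & \cite{GHS,ZYY}\\
Descent cone or sharpness, comparison of objective values & error bound & \cite{CRPW,FNT}\\
Faces of the dual polytope, polyhedral multifunctions & error bound & \cite{MWY}\\ \hline
Triangle inequality, residual bound, compactness of the sphere & both conditions & this note
\end{tabular}
\caption{Arguments which prove the theorem, or which provide the main step of
its sufficient part.}
\label{routes}
\end{table}

Our contribution is the proof, in which the fact behind the necessary condition
(Lemma \ref{faces}) also yields the error bound (through Lemma \ref{stable}).
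The statements of these two lemmas are not new. The first is implicit in
\cite{TB} and in Donoho's description of BP by faces of polytopes \cite{Don}.
The second is a form of Dossal's Lipschitz theorem. The idea of deducing
stability from injectivity by looking at differences is borrowed from sampling
theory on unions of subspaces \cite{LD}; we apply it to faces of orthants. No
result of these articles is used below.

\subsection{Graphical illustration of the argument}

Take $X=\left(\begin{smallmatrix}1&0&1\\0&1&1\end{smallmatrix}\right)$, a
matrix which also serves as an example in \cite{TB}. Its kernel is spanned by
$(1,1,-1)$, so $b\in\I$ if and only if the median of $b_1,b_2,-b_3$ is zero.
Thus $\I$ consists of six closed quadrants in $\R^3$, which $X$ lays flat on the
plane without overlap (Figure \ref{fan}). The estimator never leaves these
quadrants. None of them contains a vector with $b_1>0$ and $b_2>0$, so no
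threshold can produce the sign $(1,1,0)$. If instead $\beta$ lies in one of
them, then $\hb$ is near $\beta$ as soon as $X\hb$ is near $X\beta$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[font=\small]
\draw (-2.6,0) node[left]{$-X_1$} -- (2.6,0) node[right]{$X_1$};
\draw (0,-2.1) node[below]{$-X_2$} -- (0,2.1) node[above]{$X_2$};
\draw (-2.1,-2.1) node[below left]{$-X_3$} -- (2.1,2.1) node[above right]{$X_3$};
\node at (1.8,0.6) {$(+,0,+)$};   \node at (0.8,1.8) {$(0,+,+)$};
\node at (-1.3,1.1) {$(-,+,0)$};  \node at (-1.8,-0.6) {$(-,0,-)$};
\node at (-0.8,-1.8) {$(0,-,-)$}; \node at (1.3,-1.1) {$(+,-,0)$};
\end{tikzpicture}
\caption{Images under $X$ of the six quadrants which make up $\I$, labelled by
their signs.}
\label{fan}
\end{figure}

\subsection{Organization of the article}

Section 2 states the theorem and Section 3 concludes. The whole proof is in
Section \ref{proof} of the Appendix. The Supplementary material recalls why the
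two estimators are well defined.

\subsection{Notation and assumptions}

As in \cite{TB}, $X$ has rank $n$ and is in \emph{general position}: for every
$s\in\{-1,1\}^p$, no point $s_jX_j$ is an affine combination of at most $n$ of
the points $s_iX_i$, $i\ne j$. The only role of these hypotheses is to ensure
that (\ref{lasso}) and (\ref{bpdn}) have exactly one solution, which is a
standard fact (see \cite{RTib} and Proposition \ref{unique}).

\begin{itemize}
\item $\supp(b)$, $\supp^+(b)$ and $\supp^-(b)$ are the sets of indices $i$
with $b_i\neq0$, $b_i>0$ and $b_i<0$.
\item $\hb$ is either of the two estimators. We put $\mu:=\lambda$ for LASSO
and $\mu:=\sqrt R\,\max_j\|X_j\|_2$ for BPDN.
\item $A-B:=\{a-b\mid a\in A,\ b\in B\}$ for $A,B\subset\R^p$.
\item $Q(b):=\{(t_1b_1,\dots,t_pb_p)\mid t_1,\dots,t_p\ge0\}$ is the smallest
closed face of an orthant containing $b$. It depends only on $S(b)$, so there
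are $3^p$ such sets.
\end{itemize}

Strong signals are modelled by a sequence $(\beta^{(r)})_{r\in\N}$. We write
$\hb(\varepsilon,r)$ for the estimator computed from
$Y=X\beta^{(r)}+\varepsilon$.

\begin{assm}\label{signal}
$\,$
\begin{itemize}
\item[{\bf 1)}] All the vectors $\beta^{(r)}$ have the same sign vector $s^0$.
\item[{\bf 2)}] For each $i\in\supp(s^0)$, $|\beta^{(r)}_i|\to+\infty$ as
$r\to+\infty$.
\end{itemize}
\end{assm}

In \cite{TB} the ratios $|\beta_i^{(r)}|/\|\beta^{(r)}\|_\infty$,
$i\in\supp(s^0)$, must in addition be bounded away from zero. We do not require
this.

\section{Identifiability decides whether thresholding recovers the sign}

The following statement contains Theorem 1 of \cite{TB}.

\begin{thm}\label{main}
Assume that $X$ has rank $n$ and is in general position. Fix $\lambda>0$ (for
LASSO) or $R\ge0$ (for BPDN), and fix $\varepsilon\in\R^n$.

\noindent{\bf Necessary condition for sign recovery:} If $S(\beta)$ is not
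identifiable, then $\hb_i\beta_i\le0$ for some $i\in\supp(\beta)$. In
particular, no thresholded version of $\hb$ has sign $S(\beta)$.

\noindent{\bf Sufficient condition for sign recovery:} There is a constant $C$,
depending only on $X$, such that whenever $S(\beta)$ is identifiable,
\begin{equation}\label{bound}
\|\hb-\beta\|_\infty\le\tau:=C\left(\mu+\|X'\varepsilon\|_\infty\right).
\end{equation}
If Assumption \ref{signal} holds and $s^0$ is identifiable, then for all $r$
larger than some $r_0(\varepsilon)$ the vector $\hb=\hb(\varepsilon,r)$
satisfies
\begin{itemize}
\item[i)] $\hb_i\,\beta_i^{(r)}>0$ for every $i\in\supp(s^0)$;
\item[ii)] $\displaystyle
\max_{i\in\supp^-(s^0)}\hb_i\;<\;\min_{i\notin\supp(s^0)}\hb_i\;\le\;
\max_{i\notin\supp(s^0)}\hb_i\;<\;\min_{i\in\supp^+(s^0)}\hb_i$,
\end{itemize}
where a term with an empty index set is omitted.
\end{thm}

No relation between the noise and $\lambda$ or $R$ is assumed. For instance,
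the theorem covers BP with $\varepsilon\ne0$, where $\beta$ is not even a
feasible point. Note also that $\tau$ does not involve $\beta$. The proof shows
that setting to zero the components with $|\hb_i|\le\tau$ recovers the sign of
every identifiable $\beta$ whose non-zero components exceed $2\tau$ in absolute
value.

\section{Conclusion}

LASSO and BPDN take their values in $\I$, a finite union of closed faces of
orthants on which $X$ is injective. Thresholding keeps a vector in $\I$, so
signs outside $\I$ are out of reach. Inside $\I$, a bound on the residual is a
bound on the error. The price of this short argument is that $C$ is obtained by
compactness and is a worst case over all identifiable signs. When an explicit
constant for one given sign is wanted, certificate bounds such as those of
\cite{ZYY} remain preferable.

\section{Appendix}

\subsection{Proof of Theorem \ref{main}}\label{proof}

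\begin{lemm}\label{faces}
If $b\in\I$, then $Q(b)\subset\I$.
\end{lemm}
{\bf Proof:} Let $a\in Q(b)$ and take $t>0$ so small that each $ta_i$ lies
between $0$ and $b_i$. For every $h\in\ker(X)\setminus\{0\}$,
$$
\|b-ta\|_1+t\|a\|_1=\|b\|_1<\|b+th\|_1\le\|b-ta\|_1+t\|a+h\|_1 .
$$
Hence $\|a\|_1<\|a+h\|_1$. \hfill$\square$

\begin{lemm}\label{stable}
There is $C>0$ such that $\|a-b\|_\infty\le C\,\|X'X(a-b)\|_\infty$ for all
$a,b\in\I$.
\end{lemm}
{\bf Proof:} By Lemma \ref{faces}, $\I-\I$ is the union of the finitely many
sets $Q(a)-Q(b)$ with $a,b\in\I$. Each of them is a Cartesian product of
factors $\{0\}$, $[0,+\infty)$, $(-\infty,0]$ or $\R$. So $\I-\I$ is a closed
cone. Since $X$ is injective on $\I$, this cone meets $\ker(X'X)=\ker(X)$ only
at $0$. The continuous function $d\mapsto\|X'Xd\|_\infty$ therefore has a lower
bound $1/C>0$ on the compact set $\{d\in\I-\I\mid\|d\|_\infty=1\}$, and the
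claim follows by scaling. \hfill$\square$

\bigskip\noindent
{\bf Proof of Theorem \ref{main}:} We always have $\hb\in\I$. Indeed, if
$h\in\ker(X)$ and $\|\hb+h\|_1\le\|\hb\|_1$, then $\hb+h$ solves the same
problem as $\hb$, and uniqueness forces $h=0$.

\medskip\noindent
{\bf Necessary condition:} If $\hb_i\beta_i>0$ for all $i\in\supp(\beta)$, then
$S(\beta)\in Q(\hb)$, so $S(\beta)$ is identifiable by Lemma \ref{faces}.

\medskip\noindent
{\bf Sufficient condition:} The residual $e:=Y-X\hb$ satisfies the usual bound
$\|X'e\|_\infty\le\mu$. For BPDN this is the Cauchy--Schwarz inequality. For
LASSO, adding $t$ to $\hb_j$ cannot lower the objective, so
$tX_j'e\le\lambda|t|+t^2\|X_j\|_2^2/2$ for all $t\in\R$, whence
$|X_j'e|\le\lambda$.

If $S(\beta)$ is identifiable, then $\beta\in Q(S(\beta))\subset\I$. As
$X(\hb-\beta)=\varepsilon-e$, Lemma \ref{stable} gives
$$
\|\hb-\beta\|_\infty\le C\,\|X'(\varepsilon-e)\|_\infty\le\tau ,
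$$
which is (\ref{bound}). Apply this to $\beta=\beta^{(r)}$, with $r$ so large
that $|\beta_i^{(r)}|>2\tau$ on $\supp(s^0)$. Then $\hb_i>\tau$ on
$\supp^+(s^0)$, $\hb_i<-\tau$ on $\supp^-(s^0)$, and $|\hb_i|\le\tau$
elsewhere. This proves i) and ii). \hfill$\square$

\begin{Remark}
Injectivity on a closed cone does not by itself imply Lemma \ref{stable}. The
map $(x,y,z)\mapsto(x,y)$ is injective on $\{(x,y,\sqrt{xy})\mid x,y\ge0\}$,
but its inverse is not Lipschitz. What matters is that the set of differences
is closed, and this is what Lemma \ref{faces} provides.
\end{Remark}

\subsection{Comparison with other proofs}\label{compare}

\begin{itemize}
\item In \cite{TB}, the kernel characterization is used to show that
identifiability depends only on the sign, and again to prove necessity. The one
display in Lemma \ref{faces} replaces the characterization and both of its
uses. Lemma \ref{stable} and the residual bound replace the two limit lemmas.

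\item The shortest alternative known to us goes through the descent cone of the
$\ell_1$ norm at $\beta$ \cite[Proposition 2.2]{CRPW}. Like our proof, it
bounds $X$ from below on a cone. But the error lies in the descent cone only
under an extra condition such as $\|\hb\|_1\le\|\beta\|_1$. This inequality is
guaranteed for BPDN with $R\ge\|\varepsilon\|_2^2$, and it can fail for BP and
for LASSO. To cover these cases one can show that $\beta$ is a sharp minimizer
(see \cite{FNT}), with a constant depending only on $S(\beta)$, and then bound
both $X(\hb-\beta)$ and the excess $\|\hb\|_1-\|\beta\|_1$. Necessity still
requires its own argument. The cone $\I-\I$ contains the error for every
$\lambda$, $R$ and $\varepsilon$, so we need no sharpness and never compare
$\|\hb\|_1$ with $\|\beta\|_1$.

\item The certificate method, as carried out in \cite{ZYY}, first derives the
kernel inequalities. It then constructs a strictly feasible dual vector by
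linear programming duality, and finally estimates the error through a Bregman
distance. None of these steps occurs here.

\item Quoting a Lipschitz theorem \cite{Dos,MWY} would give Lemma \ref{stable}
at once, but would leave the work to the quoted proof. In \cite{MWY}, that
proof splits the graph of the solution map according to the faces of the dual
polytope, applies a Lipschitz theorem for polyhedral multifunctions to each
piece, and joins the pieces along segments. Taking differences makes it
unnecessary to know what the pieces are or how they fit together.
\end{itemize}

\section*{Supplementary material}

The statement of Theorem \ref{main} presupposes that the estimators are well
defined. This is known (see \cite{RTib} for LASSO and \cite{TB} for BPDN). We
include a version of the usual argument so that nothing has to be looked up.

\begin{prop}\label{unique}
If $X$ has rank $n$ and is in general position, then for every $Y\in\R^n$ each
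of the problems (\ref{lasso}) and (\ref{bpdn}) has exactly one solution.
\end{prop}
{\bf Proof:} The objectives are continuous, convex and coercive. The feasible
set of (\ref{bpdn}) is closed and convex, and it is non-empty because
${\rm rank}(X)=n$. So the solutions form a non-empty convex set. Suppose that
it contains two points $a\ne b$.

First, $Xa=Xb$. Otherwise, by strict convexity of $\|\cdot\|_2^2$, the midpoint
$m$ of $a$ and $b$ would have a smaller objective in (\ref{lasso}). In
(\ref{bpdn}) it would be a solution with $\|Y-Xm\|_2^2<R$. It would be non-zero,
since all solutions have the same norm and $a\neq b$, so shrinking it slightly
would give a better feasible point.

Each coordinate in $\supp(a-b)$ vanishes at most once on the segment $[a,b]$.
Hence some solution $c$ has $\supp(a-b)\subset\supp(c)$. Among the non-zero
vectors of $\ker(X)$ supported in $\supp(c)$, of which $a-b$ is one, choose $h$
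with minimal support $J$. Any $n+1$ columns are linearly dependent, so
${\rm card}(J)\le n+1$. Put $s=S(c)$. For small $|t|$ we have
$\|c+th\|_1=\|c\|_1+t\sum_{i\in J}s_ih_i$, and the optimality of $c$ forces
$\sum_{i\in J}s_ih_i=0$. Moreover $\sum_{i\in J}(s_ih_i)\,s_iX_i=Xh=0$. This is
an affine dependence among at most $n+1$ points $s_iX_i$, which general
position excludes. \hfill$\square$

\end{document}
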